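# The Price of Mis-alignment in Convex Learning with Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with finitely many arms, a cheap measurement that is highly correlated with the ground truth saves ground-truth labels however biased it is. We ask whether the same holds when training a model with convex losses on the $d$-dimensional unit ball. A label reveals the entire loss function of one outcome. A coarse measurement is a bounded, black-box prediction of that loss's gradient at one point, whose error has mean at most $B$ in norm and variance at most $\sigma^2$.

We prove that correlation cannot compensate for bias unless the number of coarse measurements is exponential. Let $0<\sigma\le B$, and let the dimension and the gradient bound be polynomially large. Every learner that takes at most $\exp(d/\mathrm{poly}(B/\varepsilon,B/\sigma))$ coarse measurements then needs $\Omega(B^2/\varepsilon^2)$ labels for excess risk $\varepsilon$ in the worst case. This holds with adaptive labelling, unlimited reuse of labels and unlimited computation, and one-pass stochastic gradient descent matches it. In contrast, $\exp(\tilde O(d))$ coarse measurements reduce the number of labels to $O(\log d+\sigma^2\varepsilon^{-2}\log^3d)$. The same problem can therefore require $d^{\Omega(1)}$ labels or only $O(\log d)$, depending on the budget of coarse measurements.

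## 1 Introduction

AI judges and simulators are attractive substitutes for human annotation, but they make systematic errors. The framework of *coupled uncertainty* (Anonymous) separates two properties of such a source: its correlation $\rho$ with the ground truth on a shared outcome, and its *mis-alignment*, the difference between the two means. For multi-armed bandits with a fraction $\alpha$ of the pulls labelled, that paper's CUUCB algorithm has regret governed by the per-arm quantity

$$\mathrm{Var}^{G}\Big(\frac{1-\rho^2}{\alpha}+\rho^2\Big).$$

Mis-alignment does not appear. This supports the paper's premise that a sufficiently correlated judge can stand in for ground truth.

AI feedback is also used to train models, and there the premise is less clear. With a nearly perfectly correlated judge, one label determines the judge's bias accurately at any fixed model, including the optimal one. But a learner moves to models that depend on its labels, and at those models the correction may fail. The question is whether a few labels can be reused throughout training, or whether mis-alignment must be paid for with new ones.

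We answer this question for convex learning. Write $B$ for the mis-alignment and $\sigma^2$ for the variance left after subtracting the coarse measurement. For $\sigma\le B$, and for polynomially large dimension $d$ and gradient bound, the number of labels needed for excess risk $\varepsilon$ is

$$
\begin{cases}
\Theta(B^2/\varepsilon^2) & \text{with between polynomially many and } \exp(d/\mathrm{poly}) \text{ coarse measurements},\\
O(\log d+\sigma^2\varepsilon^{-2}\log^3 d) & \text{with } \exp(\tilde O(d)) \text{ coarse measurements}.
\end{cases}
$$

The polynomials are in $B/\varepsilon$ and $B/\sigma$. The lower bound in the first line is our main result (Theorem 4.1). In the worst case, a learner with a feasible budget pays as much for the judge's bias as it would for noise of the same size. The second line shows that the missing information is present in the judge. Extracting it takes exponentially many calls.

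## 2 Related Work

Correcting a surrogate with a few labels goes back to augmented inverse propensity weighting (Robins & Rotnitzky, 1995) and underlies prediction-powered inference (Angelopoulos et al., 2023). Recent work applies the correction to gradients (Ao et al., 2026; Frankel et al., 2026; Sfyraki & Wang, 2026). Woodworth et al. (2023) use a proxy objective and need $O(\delta/\varepsilon+\sigma^2/\varepsilon^2)$ true stochastic gradients of variance $\sigma^2$ when the proxy's error is $\delta$-smooth. These works analyze particular algorithms. We ask whether any algorithm can avoid depending on mis-alignment.

If a label reveals only one gradient, the rate $B^2/\varepsilon^2$ is classical (Nemirovski & Yudin, 1983). Seeing whole losses can change the picture. Foster et al. (2019) show that about $\sigma^2/\varepsilon^2$ samples suffice, up to logarithms, when smooth convex losses *themselves* have gradient variance $\sigma^2$. Theorem 4.1 shows that this fails when a control variate supplies the small variance.

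Our hard objective is a smoothed, randomly rotated version of the function of Nemirovski (1994). Tracing samples through a learner's queries comes from fingerprinting lower bounds in adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). The adversary there is interactive, whereas our judge is a fixed function that must survive exponentially many probes. Such probing defeats linear sketches (Hardt & Woodruff, 2013). We also use the idea of secret sharing by monotone formulas (Benaloh & Leichter, 1988) and a theorem of Valiant (1984). Our upper bound builds on noisy mirror descent (Talwar et al., 2014) and on information bounds for data reuse (Russo & Zou, 2016).

## 3 The Coupled Uncertainty Framework for Convex Learning

Decisions $x$ lie in the unit ball $\mathcal X\subset\mathbb R^d$. Outcomes $z$ are drawn independently from an unknown distribution. Each outcome has a convex, differentiable loss $f(\cdot;z)$. Put $F(x)=\mathbb E f(x;z)$ and $F^*=\min_{\mathcal X}F$.

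The ground-truth measurement is $r^G(x;z)=\nabla f(x;z)$. The coarse measurement $r^C(x;z)\in\mathbb R^d$ is any measurable prediction of it, and we call $r^C$ the *judge*.

**Example 3.1 (Training with a judge).** Let $x$ parametrize a scoring model on frozen features, and let $f(x;z)$ be its loss against a human rating. An LLM sees the example and the model's output and proposes a rating. The gradient computed from that rating is $r^C(x;z)$. Since the proposal depends on $x$, this field need not be the gradient of any loss.

The learner draws outcomes for free. For any outcome drawn so far, it may adaptively request:

- a **coarse measurement**, the vector $r^C(x;z)$ at one chosen $x$;
- a **label**, the entire function $f(\cdot;z)$.

It finally outputs $\hat x\in\mathcal X$. For random vectors, variances and covariances denote traces.

**Assumption 3.2.** $\|r^G(x;z)\|\le b$ and $\|r^C(x;z)\|\le b$ for all $x,z$.

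**Assumption 3.3.** For every fixed $x\in\mathcal X$,

$$\big\|\mathbb E[r^G(x;z)-r^C(x;z)]\big\|\le B,\qquad \mathrm{Var}\big(r^G(x;z)-r^C(x;z)\big)\le\sigma^2 .$$

Let $\mathcal I(d,b,B,\sigma)$ be the class of instances satisfying both assumptions, where all parameters are positive. The correlation $\rho(x)$ of the two measurements obeys

$$(1-\rho(x)^2)\,\mathrm{Var}(r^G)=\min_{\lambda\in\mathbb R}\mathrm{Var}(r^G-\lambda r^C)\le\sigma^2. \tag{1}$$

A learner is *$\varepsilon$-accurate* on a class if, on each instance, $F(\hat x)-F^*\le\varepsilon$ with probability at least $3/4$.

## 4 Label Complexity with Coupled Uncertainties

**Theorem 4.1 (Main lower bound).** There is an absolute constant $C$ with the following property. Let $n\ge1$, $0<\sigma\le B$, $\Lambda=(2nB/\sigma)^C$ and $d\ge\Lambda$. There is a distribution over instances in $\mathcal I(d,\Lambda B,B,\sigma)$ on which every learner using at most $n$ labels and at most $\exp(d/\Lambda)$ coarse measurements satisfies

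$$F(\hat x)-F^*\ \ge\ \frac{B}{4\sqrt{n+1}}$$

with probability at least $0.9$. In each of these instances, $1-\rho(x)^2\le(\sigma/B)^2$ at every $x\in\mathcal X$.

Section 5 gives the construction and Appendix B the proof. The bound is matched by a standard method that uses each label at a single point.

**Proposition 4.2 (One pass).** For $\varepsilon\le b$, there is an $\varepsilon$-accurate learner on $\mathcal I(d,b,B,\sigma)$ that uses $O((B^2+\sigma^2)/\varepsilon^2)$ labels and $O(b^2/\varepsilon^2)$ coarse measurements.

The limit on coarse measurements in Theorem 4.1 cannot be dropped.

**Theorem 4.3 (Exhaustive use of the judge).** Let $d\ge2$ and $1\le b/\varepsilon\le e^d$. For every $B$, there is an $\varepsilon$-accurate learner on $\mathcal I(d,b,B,\sigma)$ that uses

$$O\big(\log d+\sigma^2\varepsilon^{-2}\log^3d\big)\ \text{ labels and }\ \exp\big(O(d\log(db/\varepsilon))\big)\ \text{ coarse measurements.}$$

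Both upper bounds are proved in Appendix C. Together, the three results give the following.

**Corollary 4.4.**

1. Let $0<\sigma\le B$, $\varepsilon\le B/8$ and $\Lambda=(B^2/(\varepsilon\sigma))^{C'}$, for a large absolute constant $C'$. For every budget $q$ of coarse measurements with $\Lambda^3\le q\le\exp(d/\Lambda)$, the least number of labels giving $\varepsilon$-accuracy on $\mathcal I(d,\Lambda B,B,\sigma)$ is $\Theta(B^2/\varepsilon^2)$.
2. For each $\gamma\in(0,1)$ there is $a>0$ such that the following holds for large $d$, with $\varepsilon=d^{-a}$, on $\mathcal I(d,d^\gamma,1,\varepsilon^2)$. With $\exp(O(d\log d))$ coarse measurements, $O(\log d)$ labels suffice. With $\exp(d^{1-\gamma})$ coarse measurements, $\Omega(d^{2a})$ labels are necessary.

## 5 A Judge That Charges One Label per Direction

We construct an instance with mis-alignment at most $2$ and residual variance at most $\sigma_0^2$, where $\sigma_0=\sigma/B$. It is rescaled and randomly rotated in Appendix B.3.

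A good decision requires $k=n+1$ hidden directions $v_1,\dots,v_k$. A label shows each direction under a large mask specific to that outcome. The judge supplies the mask up to a faint remainder. Any decision that makes progress along $v_j$ carries this remainder, from which the judge can identify $j$ labelled outcomes. It releases the mask of $v_{j+1}$ only if those outcomes and the one being judged number at least $j+1$. A fresh outcome almost always passes this test, but a reused one adds nothing.

The difficulty is that the learner can locate the judge's decision boundaries by bisection. A boundary depending on $\langle v_j,x\rangle$ could reveal $v_j$ exactly. So the judge must be locally constant in every direction that the learner should not know, without being told which outcomes are labelled.

### 5.1 Ground-Truth Losses

Set

$$c=\frac1{16k^{3/2}},\qquad M=\Big\lceil \frac{2000k^3}{\sigma_0}\Big\rceil,\qquad N=M^6 .$$

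Outcomes are uniform on $[N]$. For each level $j\in[k]$, Lemma A.1 gives a multigraph $G_j$ with terminals $s,t$, in which every edge has an *owner* in $[N]$. Write $G_j-S$ for the graph obtained by deleting the edges whose owners are in $S$. Then

$$s\text{ and }t\text{ are disconnected in }G_j-S\iff |S|\ge j. \tag{2}$$

The graphs share a vertex set $V$ of size $K\le N^{O(1)}$. Let $W_j(S)$ be the component of $s$ in $G_j-S$. A *cut* is a set $W\subset V$ containing $s$ but not $t$. Set

$$\eta=M^{-2},\qquad \tau_0=\frac c2,\qquad \tau_1=\frac{32k}{M^2},\qquad \mu=\frac{\eta^2\tau_1}{40kK},\qquad \nu=\frac{\mu^2\tau_1}{48kK}.$$

Note that $\tau_1\le\tau_0$.

In $\mathbb R^D$, with $D=k(1+NK)$, take mutually orthogonal vectors $v_j$ and $\phi_{j,z,w}$ for $j\in[k]$, $z\in[N]$, $w\in V$. Their norms are

$$\|v_j\|=1,\qquad\|\phi_{j,z,s}\|=\eta,\qquad\|\phi_{j,z,t}\|=M,\qquad\|\phi_{j,z,w}\|=\mu\ \text{ otherwise}.$$

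Write

$$\phi_{j,z}(W)=\sum_{w\in W}\phi_{j,z,w},\qquad y_{j,z}=v_j+\phi_{j,z}(V),\qquad u_j(x)=\langle v_j,x\rangle .$$

Every $W$ has $\|v_j+\phi_{j,z}(W)\|\le2M$. Every cut has $\|\phi_{j,z}(W)\|\le2\eta$.

With $p$ ranging over probability vectors on $[k]$, define

$$h(u)=\max_{p}\Big\{-\sum_jp_j(u_j+3cj)-\frac c2\|p\|^2\Big\},\qquad f(x;z)=h\big(\langle y_{1,z},x\rangle,\dots,\langle y_{k,z},x\rangle\big).$$

These losses are convex and smooth by Lemma A.2.

### 5.2 Coarse Measurements

A *search* is specified by a level $j$, a threshold $\tau\in\{\tau_0,\tau_1\}$, and a nonempty family $\mathcal W_z$ of cuts for each $z\in[N]$. Put $\theta=\tau/(4k)$ and $\omega(i)=i-i^2/(4K)$. The score of a pair $(z,W)$ with $W\in\mathcal W_z$ is

$$\mathrm{sc}(z,W;x)=\langle v_j+\phi_{j,z}(W),x\rangle-\mu^2\theta\,\omega(|W|).$$

The *value* of the search is the larger of $\tau$ and the maximal score. If the maximal score exceeds $\tau$, the maximizing pair is the *winner*, with ties broken in a fixed order. For $\|x\|\le1$,

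$$|\mathrm{sc}(z,W;x)-u_j(x)-\langle\phi_{j,z,s},x\rangle|\le2\mu K,\qquad |\mathrm{sc}(z,W;x)-u_j(x)|\le2\eta. \tag{3}$$

The judge computes $r^C(x;z)$ in three steps.

**Step 1 (trace).** At every level $j$, run the search with threshold $\tau_0$ and all cuts allowed, at both $x$ and $-x$. For each winner $(z',W)$, collect the owners of the edges of $G_j$ that leave $W$. Let $S=S(x)$ be the set of all owners collected, and let $m=|S|$.

**Step 2 (estimate).** Define $\hat u\in\mathbb R^k$ as follows.

- For $j\le m$, put $\hat u_j=\langle v_j+\phi_{j,z_0}(W_j(S)),x\rangle$, where $z_0=\min S$.
- For $j\ge m+2$, put $\hat u_j=0$.
- For $j=m+1$, let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{y_{j,z'}:z'\in S\}$, and let $x'=x-\Pi x$. Let $A(\cdot)$ be the value of the level-$j$ search with threshold $\tau_1$ in which $z'\in S$ may use all cuts and $z'\notin S$ may use only $W_j(S\cup\{z'\})$. The latter is a cut by (2). Put
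$$\hat u_j=u_j(\Pi x)+A(x')-A(-x').$$

**Step 3 (release).** Return

$$r^C(x;z)=\sum_{j=1}^k\partial_jh(\hat u)\;\phi_{j,z}\big(V\setminus W_j(S\cup\{z\})\big).$$

The first lemma says that this judge is accurate at every decision.

**Lemma 5.1 (Coupling).** The instance belongs to $\mathcal I(D,2M,2,\sigma_0)$, and $1-\rho(x)^2\le\sigma_0^2$ for all $x$ in the unit ball.

### 5.3 What the Judge Reveals

Let $T\subset[N]$ be the set of labelled outcomes. Define $L_T\subset\mathbb R^D$ as the span, over all levels $j$, of

- $\phi_{j,z}(C)$, for every $z\in[N]$ and every component $C$ of $G_j-(T\cup\{z\})$ not containing $s$;
- $v_j+\phi_{j,z}(W_j(T))$, for every $z\in T$.

Deleting edges refines components, so $L_T$ increases with $T$. It contains $y_{j,z}$ for every $z\in T$. Let $P_T$ be the orthogonal projection onto $L_T$.

**Lemma 5.2 (No leakage).** If $|T|\le k-1$, $\|x\|\le1$ and $\|x-P_Tx\|\le\nu$, then for every $z\in[N]$,

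$$r^C(x;z)=r^C(P_Tx;z)\in L_T .$$

The equality is exact, so there is no small signal that repeated queries could amplify. After a random rotation, each query violates the hypothesis only with exponentially small probability.

## 6 Limitations

The hard judge is a discontinuous vector field. Our proof does not cover judges required to be gradients of a coarse loss. The gradient bound in the hard instance is polynomially larger than $B$, so the matching bounds concern the dependence on mis-alignment, not on $b$. We have not optimized the exponent $C$.

## References

Anonymous. Learning with coupled uncertainty. Manuscript under double-blind review.

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

R. Ao, H. Chen, H. Liu, D. Simchi-Levi, W. Sun. PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470, 2026.

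J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

E. Frankel, B. Zhu, S. Oh, L. Ratliff. ABC-Align: Prediction-powered alignment with adaptive bias control. arXiv:2609.34374, 2026.

M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Robins, A. Rotnitzky. Semiparametric efficiency in multivariate regression models with missing data. *JASA*, 1995.

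D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

M.-E. Sfyraki, J.-K. Wang. Training with ML-labeled data via stochastic first- and zeroth-order optimization. arXiv:2610.26790, 2026.

T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*, 2023.

## A Supporting Technical Results

**Lemma A.1.** For $1\le j\le N$, there is a multigraph satisfying (2) with $O(N^{5.3})$ vertices.

*Proof.* Valiant (1984) proved that majority on $\ell$ variables has a formula of size $O(\ell^{5.3})$ using only AND and OR. Fixing inputs of a majority on at most $2N+1$ variables gives such a formula for "at least $N-j+1$ of the $N$ variables are true."

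Represent each occurrence of variable $z$ by an edge owned by $z$, AND by series composition, and OR by parallel composition. The terminals are connected in $G_j-S$ exactly when $N-|S|\ge N-j+1$. Isolated vertices can be added to give all the graphs the same vertex set. □

**Lemma A.2.** The function $h$ is convex, $-\nabla h(u)$ is a probability vector, and $\nabla h$ is $1/c$-Lipschitz. Suppose $|u_j|<c$ for all $j\ge m+1$. Then $\partial_jh(u)=0$ for $j\ge m+2$, and setting those coordinates of $u$ to zero leaves $\nabla h(u)$ unchanged.

*Proof.* The function is a maximum of affine functions. The maximizer $p(u)$ is the projection of $(-(u_j+3cj)/c)_j$ onto the simplex, and $\nabla h=-p$. This gives the first claims.

Suppose $j\ge2$ and $p_j>0$. Moving mass from $j$ to $j-1$ cannot increase the objective, so

$$u_{j-1}-u_j\ge3c+c(p_j-p_{j-1})\ge2c .$$

Hence the maximizer is supported on $[m+1]$, both at $u$ and at the modified vector. The two objectives agree on that face of the simplex, so their maximizers agree. □

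## B Proofs for the Lower Bound

### B.1 Proof of Lemma 5.1

Different levels are orthogonal and $\|\nabla h\|\le1$, so both measurements have norm at most $2M$.

Fix $x$ and write $u=u(x)$. Suppose $|u_j|\ge c$. By (3), one of the two level-$j$ searches in Step 1 has a winner. The edges leaving its cut separate $s$ from $t$, so $m\ge j$ by (2). Thus $|u_j|<c$ for all $j\ge m+1$.

For $j\le m$, the set $W_j(S)$ is a cut, so $|\hat u_j-u_j|\le2\eta$. For $j=m+1$, (3) puts $A(\pm x')$ within $2\eta$ of $\max\{\tau_1,\pm u_j(x')\}$. Hence

$$|\hat u_j-u_j|\le\tau_1+4\eta\le36k/M^2 .$$

Lemma A.2 now gives

$$\|\nabla h(\hat u)-\nabla h(u)\|\le\frac{36k^{3/2}}{cM^2}=\frac{576k^3}{M^2}. \tag{4}$$

Let $e_z=(\langle\phi_{j,z}(V),x\rangle)_{j\le k}$, so that $f(x;z)=h(u+e_z)$. By Bessel's inequality,

$$\mathbb E_z\|e_z\|^2\le4M^2/N=4/M^4 . \tag{5}$$

Write $W_j=W_j(S\cup\{z\})$ and $a(x)=\sum_j\partial_jh(u)v_j$. Then

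$$
\begin{aligned}
r^G-r^C-a(x)={}&\sum_j[\partial_jh(u+e_z)-\partial_jh(u)]\,y_{j,z}+\sum_j\partial_jh(u)\,\phi_{j,z}(W_j)\\
&+\sum_j[\partial_jh(u)-\partial_jh(\hat u)]\,\phi_{j,z}(V\setminus W_j).
\end{aligned}
$$

We bound the root mean square over $z$ of each sum.

- The first is at most $4/(cM)=64k^{3/2}/M$, by (5).
- In the second, only $j\le m+1$ contribute. If $z\notin S$ or $m\ge k$, each such $W_j$ is a cut, so the norm is at most $2\eta$. The remaining event has probability at most $k/N$. The bound is $2\eta+2M\sqrt{k/N}\le4\sqrt k/M^2$.
- The third is at most $1152k^3/M$, by (4).

The total is at most $2000k^3/M\le\sigma_0$. Since $a(x)$ does not depend on $z$ and $\|a(x)\|\le1$, Assumption 3.3 holds with parameters $2$ and $\sigma_0$.

Finally, $\|r^G\|^2\ge M^2/k$, because $-\nabla h$ is a probability vector. Orthogonality across outcomes gives $\|\mathbb Er^G\|\le1+2M/\sqrt N\le2$. So $\mathrm{Var}(r^G)>1$, and (1) gives the correlation bound. □

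### B.2 Proof of Lemma 5.2

Fix $T$ with $|T|\le k-1$. At level $j$, call a pair $(z,W)$ *known* if $z\in T$ and the cut $W$ is a union of components of $G_j-T$. For a known pair, $v_j+\phi_{j,z}(W)\in L_T$, and every edge leaving $W$ has its owner in $T$.

**Lemma B.1.** Let $\|x\|\le1$ and $\|x-P_Tx\|\le\nu$. Consider a level-$j$ search in which each $z\in T$ satisfies one of the following:

- (a) $\mathcal W_z$ contains all cuts, and $|\langle\phi_{j,z,t},P_Tx\rangle|\le M^2\theta/4$;
- (b) $\mathcal W_z=\{W\}$ for a known pair $(z,W)$.

Then the search has the same value and the same winner, if any, at $x$ and at $P_Tx$. Any winner is known.

*Proof.* Put $x_0=P_Tx$ and $\Delta=\mu^2\theta/(4K)$. The parameters satisfy

$$3\nu\le\Delta\le\mu K\le\eta^2\theta/10 .$$

Let $A_0$ be the maximum of $\tau$ and the scores at $x_0$ of the known pairs in the search. We claim that every other pair has score at most $A_0-\Delta$ at $x_0$.

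The claim implies the lemma. Passing from $x_0$ to $x$ leaves known scores unchanged and changes each other score by at most $2\nu<\Delta$.

To prove it, put $\psi_{z,w}=\langle\phi_{j,z,w},x_0\rangle/\|\phi_{j,z,w}\|^2$. Expanding $x_0$ in the vectors that span $L_T$ shows that

$$
\begin{gathered}
\psi_{z,\cdot}\text{ is constant on components of }G_j-T\text{ for }z\in T,\\
\psi_{z,s}=0\ \text{ for }z\notin T,\qquad u_j(x_0)=\sum_{z\in T}\psi_{z,s}.
\end{gathered}\tag{6}
$$

By (3), each score at $x_0$ is within $2\mu K$ of $u_j(x_0)+\eta^2\psi_{z,s}$.

*Case 1: $\psi_{z,s}<2\theta$ for all $z$.* Every score is at most $2\theta k+2\mu K=\tau/2+2\mu K\le\tau-\Delta$.

*Case 2: $\psi_{z^*,s}\ge2\theta$ for some $z^*$.* Then $z^*\in T$, and $z^*$ has a known pair in the search. Under (b) this is assumed. Under (a) we have $\psi_{z^*,t}\le\theta/4$, so by (6) the terminals lie in different components and $W_j(T)$ is a cut.

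This known pair beats every pair with $\psi_{z,s}\le3\theta/2$ by at least $\eta^2\theta/2-4\mu K\ge\Delta$.

It remains to consider a pair $(z,W)$ that is not known and has $\psi_{z,s}>3\theta/2$. Then $z\in T$, condition (a) holds, and the terminals lie in different components. The increments of $\omega$ on $\{0,\dots,K\}$ lie in $[1/2,1]$, and its second difference is $-1/(2K)$. The cut $W$ splits some component, and there are three possibilities.

- It splits the component of $s$. Adding a missing vertex raises the score by at least $\mu^2(3\theta/2-\theta)\ge\Delta$.
- It splits the component of $t$. Removing a vertex of that component raises the score by at least $\mu^2(\theta/2-\theta/4)\ge\Delta$.
- It splits another component. We may add one of that component's vertices or remove one. As $\psi_{z,\cdot}$ is constant there, the two score changes sum to $\mu^2\theta/(2K)$. One of them is at least $\Delta$.

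So for this $z$, every pair that is not known can be improved by at least $\Delta$. The best cut for $z$ therefore gives a known pair, and that pair beats $(z,W)$ by at least $\Delta$. □

We now follow the judge's three steps at $x$ and at $P_Tx$.

*Step 1.* Here $\theta=c/(8k)$, so $M^2\theta/4=M^2/(512k^{5/2})\ge M$. Condition (a) holds by Cauchy–Schwarz. Lemma B.1, applied at $\pm x$, gives $S(x)=S(P_Tx)\subset T$.

*Step 2.* For $j\le m$, the pair $(z_0,W_j(S))$ is known, so $\hat u_j$ is the same at both points.

For $j=m+1$, the range of $\Pi$ lies in $L_T$. Therefore

$$\Pi x=\Pi P_Tx,\qquad P_Tx'=(P_Tx)',\qquad\|x'-P_Tx'\|\le\nu .$$

For $z'\in S$ we have $\langle y_{j,z'},P_Tx'\rangle=0$. Since now $\theta=8/M^2$, this gives

$$|\langle\phi_{j,z',t},P_Tx'\rangle|\le\|v_j+\phi_{j,z'}(V\setminus\{t\})\|\le2=M^2\theta/4,$$

which is (a). For $z'\in T\setminus S$, condition (b) holds because $S\cup\{z'\}\subset T$. Lemma B.1, applied at $\pm x'$, shows that $\hat u_{m+1}$ is the same at both points.

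*Step 3.* The two outputs are therefore equal. Since $S\subset T$, the set $V\setminus W_j(S\cup\{z\})$ is a union of components of $G_j-(T\cup\{z\})$ that do not contain $s$. So the output lies in $L_T$. □

### B.3 Proof of Theorem 4.1

The quantities $M$, $D$ and $1/\nu$ are bounded by absolute powers of $2nB/\sigma$. Take $C$ large enough that $\Lambda\ge\max\{M,2D\}$.

Let $U:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry. Use the losses $f(U^\top x;z)$ and the coarse measurements $Ur^C(U^\top x;z)$. After multiplying both by $B/2$, Lemma 5.1 places this instance in the required class, with the required correlation. We analyze it before rescaling.

We strengthen the learner by letting it choose outcomes in $[N]$ by name. Let $q\le\exp(d/\Lambda)$ bound its number of coarse measurements.

**An ideal game.** Let $T$ be the current set of labelled outcomes. In the ideal game the learner is shown the restriction $U|_{L_T}$, which determines all the labelled losses. A coarse query $(x,z)$ is answered by $Ur^C(P_TU^\top x;z)$. By Lemma 5.2, this answer is also determined by $U|_{L_T}$.

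The subspaces $L_T$ increase, and each enlargement is chosen from the history. By induction and rotation invariance, conditionally on the history, $U|_{L_T^\perp}$ is a uniformly random isometry into $(UL_T)^\perp$. The latter space has dimension at least $d/2$.

A uniform unit vector $\xi$ in dimension $d'$ satisfies $\Pr(|\langle\xi,x\rangle|>a)\le2e^{-d'a^2/2}$ for $\|x\|\le1$. Apply this to the images of an orthonormal basis of $L_T^\perp$, with $a=\nu/\sqrt D$. Except with probability

$$2D(q+1)\exp\big(-d\nu^2/(4D)\big), \tag{7}$$

every query and the final output satisfy $\|U^\top x-P_TU^\top x\|\le\nu$ for the current $T$. For $C$ large, (7) is at most $0.1$ whenever $d\ge\Lambda$.

On this good event, Lemma 5.2 and induction over the queries show that the real and ideal games give identical answers and the same output.

**Excess risk.** At the end, $|T|\le k-1$, so the terminals are connected in $G_k-T$. Apply (6) at level $k$ to $P_TU^\top\hat x$. For each $z\in T$ it gives $\psi_{z,s}=\psi_{z,t}\le1/M$. Hence

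$$u_k(U^\top\hat x)\le k/M+\nu .$$

By (5), $|F(x)-h(u(U^\top x))|\le2/M^2$ on $\mathcal X$. From the definition of $h$,

$$h(u)\ge-u_k-3ck-c/2\ge-u_k-\frac1{4\sqrt k},\qquad h(k^{-1/2},\dots,k^{-1/2})\le-\frac1{\sqrt k}.$$

Comparing $\hat x$ with the unit vector $k^{-1/2}\sum_jUv_j$ gives

$$F(\hat x)-F^*\ \ge\ \frac{3}{4\sqrt k}-\frac kM-\nu-\frac4{M^2}\ \ge\ \frac1{2\sqrt k}.$$

Rescaling by $B/2$ completes the proof. □

## C Proofs for the Upper Bounds

Notation introduced in this appendix is local to it.

### C.1 Proof of Proposition 4.2

Put $E=\min\{B^2+\sigma^2,4b^2\}$, so that $\mathbb E\|r^G-r^C\|^2\le E$ at every $x$. Let $H=\lceil1024b^2/\varepsilon^2\rceil$ and $\alpha=256E/(\varepsilon^2H)\le1$.

Run $H$ steps of projected stochastic gradient descent from the origin. At each step draw a fresh outcome and an independent $I\sim\mathrm{Bernoulli}(\alpha)$. Request the label if $I=1$, and use the direction

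$$r^C+\frac I\alpha\,(r^G-r^C).$$

This direction is unbiased for $\nabla F$, with second moment at most $G^2=2b^2+2E/\alpha$. With step size $1/(G\sqrt H)$, the standard bound for the averaged iterate gives expected excess risk at most $G/\sqrt H\le\varepsilon/8$.

Stop if the number of labels would exceed $8\alpha H$. Two applications of Markov's inequality bound the total failure probability by $1/4$. □

### C.2 Proof of Theorem 4.3

The learner maintains a distribution over decisions. Each new batch of labels halves the amount of information needed to select a good decision from that distribution.

**Gradient estimates.** Let $R=\lceil C_0\log d\rceil$, $\delta=\varepsilon/(64R)$ and $\beta_i=2^{R-i}/\varepsilon$. Take a $\delta/b$-net $\mathcal N\subset\mathcal X$ of size at most $(3b/\delta)^d$, and let $[x]$ be the net point nearest to $x$. The field $g(x)=\nabla F([x])$ has norm at most $b$ and satisfies

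$$F(x)-F(w)\le\langle g(x),x-w\rangle+2\delta\qquad(x,w\in\mathcal X). \tag{8}$$

In round $i$, draw $\lceil2\sigma^2/\delta^2\rceil$ fresh labelled outcomes and $\lceil2b^2/\delta^2\rceil$ fresh unlabelled outcomes. Query the judge for all of them at every net point. Let $\hat g_i(x)$ be the labelled average of $r^G-r^C$ plus the unlabelled average of $r^C$, both taken at $[x]$. Then

$$\mathbb E\|\hat g_i(x)-g(x)\|^2\le\delta^2\quad\text{for every fixed }x. \tag{9}$$

Over $R$ rounds, this uses the stated numbers of labels and coarse measurements.

**The learner.** Let $Q_0$ be uniform on $\mathcal N$. In round $i$, put

$$\beta=\beta_{i-1},\qquad H=\lceil b^2\beta/\delta\rceil,\qquad\alpha=\beta/H,\qquad s^2=\delta/\alpha .$$

For $t=1,\dots,H$, with independent $Z_t\sim N(0,I_d)$, define

$$p_t(dw)\propto e^{-\alpha\sum_{r<t}\langle\xi_r,w\rangle}Q_{i-1}(dw),\qquad x_t=\int w\,p_t(dw),\qquad\xi_t=\hat g_i(x_t)+sZ_t .$$

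Let $Q_i$ be the law of $\bar x=H^{-1}\sum_tx_t$ given the data. Forming $Q_i$ requires no further measurements. The output is $\hat x\sim Q_R$.

**Potential.** By the Gibbs variational formula,

$$\Phi_i:=-\frac1{\beta_i}\log\int e^{-\beta_i(F-F^*)}dQ_i=\min_P\Big\{\mathbb E_PF-F^*+\frac{\mathrm{KL}(P\|Q_i)}{\beta_i}\Big\}. \tag{10}$$

Since $b/\varepsilon\le e^d$, a large enough absolute $C_0$ gives $\Phi_0\le\delta+\beta_0^{-1}\log|\mathcal N|\le2\delta$.

Condition on the first $i-1$ batches. Consider the *ideal run* of round $i$, which uses $g$ in place of $\hat g_i$, and let $P_i$ be its output law. We show that $P_i$ has small risk and is close to $Q_i$.

**Risk of the ideal run.** Define

$$Y=\int e^{-\alpha\sum_t\langle\xi_t,w-x_t\rangle}Q_{i-1}(dw)=\prod_t\int e^{-\alpha\langle\xi_t,w-x_t\rangle}p_t(dw).$$

In the $t$-th factor, integrate over $Z_t$ using $\|w-x_t\|\le2$, and then apply Hoeffding's lemma under $p_t$. The conditional expectation of the factor is at most $\exp(\alpha^2(2s^2+b^2/2))$. By Jensen's inequality,

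$$\beta^{-1}\,\mathbb E\log Y\le\alpha(2s^2+b^2/2)\le3\delta .$$

Let $P$ attain the minimum defining $\Phi_{i-1}$, and let $\bar w$ be its mean. The variational formula also gives

$$\log Y\ge\alpha\sum_t\langle\xi_t,x_t-\bar w\rangle-\mathrm{KL}(P\|Q_{i-1}).$$

Take expectations, so that the Gaussian terms vanish. Using (8) and the convexity of $F$, we obtain

$$\mathbb E_{P_i}F-F^*\le\Phi_{i-1}+5\delta. \tag{11}$$

**Distance to the actual run.** In both runs, $x_t$ is the same function of $\xi_1,\dots,\xi_{t-1}$. Data processing and the chain rule give

$$\mathrm{KL}(P_i\|Q_i)\le\frac1{2s^2}\sum_t\mathbb E_{\rm ideal}\|\hat g_i(x_t)-g(x_t)\|^2 .$$

The ideal iterates are independent of batch $i$, so (9) applies to them. Averaging over that batch,

$$\mathbb E\,\mathrm{KL}(P_i\|Q_i)\le\frac{H\delta^2}{2s^2}=\beta_i\delta .$$

**Conclusion.** Substituting $P_i$ in (10) and using (11) gives $\mathbb E\Phi_i\le\mathbb E\Phi_{i-1}+6\delta$. Hence $\mathbb E\Phi_R\le8R\delta=\varepsilon/8$. Since $\beta_R=1/\varepsilon$,

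$$(1-e^{-1})\Pr\big(F(\hat x)-F^*>\varepsilon\big)\le\mathbb E\big[1-e^{-\Phi_R/\varepsilon}\big]\le\frac18 .$$

The failure probability is therefore less than $1/4$. □

### C.3 Proof of Corollary 4.4

For part 1, apply Theorem 4.1 with $n=\lfloor B^2/(32\varepsilon^2)\rfloor$. Then $n\ge2$ and $B/(4\sqrt{n+1})>\varepsilon$. For $C'$ large, the corollary's $\Lambda$ exceeds the theorem's, and the condition on $q$ forces $d\ge\Lambda$. Proposition 4.2 gives the matching upper bound using $O(\Lambda^2B^2/\varepsilon^2)\le\Lambda^3$ coarse measurements.

For part 2, take $a=\gamma/(3C')$, so that $\Lambda=d^\gamma$. The lower bound follows from part 1. The upper bound follows from Theorem 4.3, since $\sigma^2\varepsilon^{-2}\log^3d=d^{-2a}\log^3d\to0$. □
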